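\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}

\title{Optimal-Rank Kernel Matrix Approximation\\ in Nearly Linear Time and Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the truncated SVD of a smooth isotropic kernel matrix can be matched in nearly linear time in any dimension, without symmetry or positive definiteness. Given two sets of $N$ points of bounded diameter in $\mathbb{R}^d$ and a tolerance $\tau$, our algorithm returns a factorization with Frobenius error $(1+\varepsilon)\tau$ whose rank is at most the rank $r$ that the SVD needs for error $\tau$. On every dataset, for all lengthscales outside a set of arbitrarily small fixed measure, the cost is $N\poly(d,r,\log(N/\tau),1/\varepsilon)$. The result covers analytic kernels with regularly decaying Taylor coefficients, including Gaussian, Cauchy, multiquadric and oscillatory kernels. For the Gaussian kernel in polylogarithmic dimension, at inverse polynomial tolerance, the cost is $N^{1+o(1)}$ at every lengthscale whenever $r=N^{o(1)}$. Both bounds follow from an inverse theorem: low numerical rank of the kernel matrix forces low numerical rank of every term in its Chebyshev expansion. Under the Strong Exponential Time Hypothesis, neither analyticity nor the exceptional lengthscales can be removed from the general result.
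\end{abstract}

\section{Introduction}
Much of the work in kernel learning and $N$-body simulation is spent on matrices of the form
\[
K(x,y)=k(\|x-y\|),\qquad x\in\cX,\ y\in\cY,
\]
where $\cX$ and $\cY$ are sets of $N$ points in $\mathbb{R}^d$. A factorization $K\approx UV^T$ with few columns makes such a matrix cheap to store and apply. The truncated SVD uses the fewest columns for a given tolerance, but the standard ways to compute it read all $N^2$ entries.

Ryan and Damle~\cite{RD} found that an analytic expansion can come very close to the SVD at a cost linear in $N$. Their Harmonic Decomposition Factorization (HDF) takes a tolerance as input, expands $k$ in Chebyshev polynomials, splits the result into hyperspherical harmonics and radial factors, and compresses the radial factors on the data. It does not need $K$ to be symmetric or definite. Its near-optimality, however, is an experimental finding. Also, the harmonics are not compressed, so an expansion of degree $p$ costs $d^{\Theta(p)}$ per point for large $d$, however small the optimal rank may be. Ryan and Damle ask whether the harmonics can be compressed too, and they name off-diagonal blocks as the next application.

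The obstacle to a guarantee is cancellation. A method that compresses the terms of an expansion is only as fast as the ranks of those terms allow, and a sum can have far smaller rank than its terms. For example, take unit vectors with $u^Tv>0$, the points $x=u\otimes u/\sqrt2$ and $y=v\otimes v/\sqrt2$, and the kernel $k(z)=\sqrt{1-z^2}$. Then $K(x,y)=u^Tv$ has tiny rank, although the terms of its expansion are polynomials of high degree in $u^Tv$. We prove that, on every dataset, such cancellation is confined to a small set of lengthscales.

\subsection{Contributions}
We give an algorithm that compresses the harmonic and radial factors together and attains the rank of the SVD, up to a factor $1+\varepsilon$ in the tolerance. For most lengthscales its cost per point is polynomial in the dimension, the optimal rank and the \emph{logarithm} of the accuracy (Theorem~\ref{thm:main}). The data need only have bounded diameter. For the Gaussian kernel we also prove a bound with no exceptional lengthscales (Theorem~\ref{thm:gauss}). To our knowledge, no such guarantees were known in high dimension for general indefinite kernels, or even for off-diagonal blocks of the Gaussian kernel.

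The main ingredient is an inverse theorem (Theorem~\ref{thm:inverse}), which shows that termwise compression of the Chebyshev expansion is optimal up to polynomial factors. We also prove that the corresponding guarantee for every isotropic kernel, or for every lengthscale, would contradict a standard complexity hypothesis (Theorem~\ref{thm:hard}).

\section{Prior Work}
One family of methods expands the kernel in polynomials. For analytic kernels the degree $p$ is logarithmic in the accuracy, and the rank is about $\binom{d+p}{p}$~\cite{WLD,RD}. For exponential kernels on bounded data this is $N^{o(1)}$ at inverse polynomial accuracy when $d=O(\log N)$~\cite{AA,AS}, but it is already $N^{\Omega(1)}$ when $d=\log^2N$. Altschuler and Parrilo~\cite{AP} replace $d$ by the dimension of an algebraic variety containing the data, given a description of the variety. These bounds are not in terms of the optimal rank of the matrix at hand.

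A second family samples or sketches~\cite{FKV,DKM,RR,HAS,Bud}. It avoids the growth in $d$, but needs $\poly(1/\eta)$ work per point to guarantee additive error $\eta N$.

A third family competes directly with the SVD. Musco and Woodruff~\cite{MW} achieve relative error in nearly linear time for positive semidefinite matrices. Bakshi, Chepurko and Woodruff~\cite{BCW} improve the cost and treat distance matrices of negative type. These guarantees do not pass to an off-diagonal block, whose optimal error can be far smaller than that of the full matrix. For entrywise functions of a general low-rank matrix, Sarl\'os, Song, Woodruff and Zhang~\cite{SSWZ} give a relative error algorithm for $t^p$ with cost exponential in $p$. They also prove nearly quadratic lower bounds for functions such as $|t|$.

Running a Chebyshev recurrence with rank truncation is an established technique in tensor computation~\cite{RGTG}, as are truncated Newton iterations~\cite{HKT}. The difficulty is to bound the intermediate ranks. Tran and Truong~\cite{TT} bound the numerical rank of an entrywise function by the sum of the numerical ranks of its Chebyshev terms, and our inverse theorem is a converse to bounds of that kind. Its proof borrows two familiar devices: a common subspace for a parametric family of kernel matrices~\cite{KLMU,KS}, and the use of entrywise powers to trade rank for accuracy~\cite{Alon}. Excluding a small set of parameters is in the spirit of smoothed analysis~\cite{ST}, although our data are not perturbed.

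\section{Methods}
\subsection{Overview}
We first state the guarantees. We then write the kernel matrix as a Chebyshev series in the matrix of squared distances, and generate the terms by a recurrence that is truncated after every step. The discarded pieces give an explicit entrywise bound on the residual, so sampling can finish the approximation. The inverse theorem shows that a small truncation rank suffices, which gives the complexity bounds. Its proof is in Appendices~\ref{app:inverse} and~\ref{app:gauss}, and the lower bounds are proved in Appendix~\ref{app:hard}.

\subsection{Methodology}
Let $\cX,\cY\subset\mathbb{R}^d$ have at most $N$ points each. As in~\cite{RD}, we absorb the diameter into the kernel and assume $\|x-y\|\le1$ for $x\in\cX$, $y\in\cY$. For an inverse lengthscale $s\in[0,1]$, put
\[
K_s(x,y)=k(s\|x-y\|),\qquad M(x,y)=\|x-y\|^2 .
\]
The matrix $M$ has an explicit factorization of rank at most $d+2$. Write $[A]_r$ for a best approximation of $A$ of rank at most $r$, and $e_r(A)=\|A-[A]_r\|_F$. Given a tolerance $\tau>0$, set
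\[
r_s=\min\{r\ge1: e_r(K_s)\le\tau\},\qquad D=d+3,
\]
and let $\ell$ be any number with $\ell\ge\max\{3,\log(N/\tau)\}$.

\begin{definition}
Let $k$ be real on $[0,1]$ and analytic in a complex neighborhood of $[0,1]$. Let $a_j$ be the coefficient of $z^{2j}$ in its Taylor series at $0$. We call $k$ \emph{regular} if there are $\alpha\ge0$, $B\ge2$ and an integer $g\ge1$ such that
\begin{equation}\label{eq:regular}
|a_j|\le B^{j+1}(j!)^{-\alpha},\qquad \max_{j\le i<j+g}|a_i|\ge B^{-j-1}(j!)^{-\alpha}\qquad(j\ge0).
\end{equation}
We call $k$ \emph{even} if its odd Taylor coefficients vanish.
\end{definition}

For $\gamma>0$, the Taylor series show directly that the following kernels are regular and even.
\begin{itemize}
\item With $\alpha=0$: $\log(1+\gamma z^2)$ and every nonpolynomial real power of $1+\gamma z^2$. This includes the Cauchy, rational quadratic and multiquadric kernels.
\item With $\alpha=1$: the Gaussian $e^{-\gamma z^2}$ and every nonzero finite signed sum of Gaussians.
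\item With $\alpha=2$: $\cos\gamma z$ and $(\sin\gamma z)/z$.
\end{itemize}
The Mat\'ern kernels of half-integer order are regular, with $\alpha=2$, but not even.

When $k$ is not even we assume that the two sets are separated: $\|x-y\|\ge z_0$ for a fixed $z_0\in(0,1)$. We put
\[
\lambda=1\ \text{ if $k$ is even},\qquad \lambda=\log\ell\ \text{ otherwise}.
\]
The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $k$ and $z_0$ and may change from line to line. We count exact arithmetic operations, random samples and evaluations of $k$, and charge $O(n^3)$ for the SVD of an $n\times n$ matrix.

\begin{theorem}\label{thm:main}
Let $k$ be regular, $\tau>0$ and $\varepsilon\in(0,1)$. For every $s\in[0,1]$, with probability at least $0.9$, Algorithm~\ref{alg} returns $U,V$ with at most $r_s$ columns such that
\begin{equation}\label{eq:goal}
\|K_s-UV^T\|_F\le(1+\varepsilon)\tau .
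\end{equation}
For each $q\in(0,1/2]$ there is a set of measure at most $q$, determined by $k,\cX,\cY,\tau$ and $q$, such that for all $s$ outside it the cost on this event is at most
\[
N\,(Dr_s\ell)^{C\lambda\log(1/q)}\,\varepsilon^{-C}.
\]
\end{theorem}

\begin{theorem}\label{thm:gauss}
Let $k(z)=e^{-\gamma z^2}$ and $N\ge3$, and suppose $d\le\log^aN$ and $\tau\ge N^{-a}$ for a constant $a>0$. For \emph{every} $s\in[0,1]$, with probability at least $0.9$, factors with at most $r_s$ columns satisfying~\eqref{eq:goal} can be computed at cost
\[
N\exp\Bigl(C_{\gamma,a}\sqrt{\log N\cdot\log(r_s\log N)}\Bigr)\varepsilon^{-C}.
\]
For fixed $\varepsilon$ this is $N^{1+o(1)}$ whenever $r_s=N^{o(1)}$.
\end{theorem}

\begin{remark}
The proofs use only that $M$ is a factored matrix of low rank with entries in the stated interval. Theorem~\ref{thm:gauss} therefore also applies to the entrywise exponential of a low-rank matrix with bounded entries, such as an unnormalized attention matrix.
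\end{remark}

Throughout, $A\circ A'$ and $A^{\circ j}$ denote entrywise products and powers. Scalar functions, absolute values and inequalities act on matrices entrywise. We write $\rms{A}$ for $\|A\|_F$ divided by the square root of the number of entries.

\subsection{Analytic Expansion}
Let $\mathcal{I}=[0,1]$ if $k$ is even, and $\mathcal{I}=[z_0^2,1]$ otherwise. Let $T_j$ be the Chebyshev polynomial of degree $j$ transplanted to $\mathcal{I}$, and put $P_j=T_j(M)$. Then $|P_j|\le1$ and $\rank P_j\le D^j$.

We have $K_s=f_s(M)$ with $f_s(t)=k(s\sqrt t)$. The functions $f_s$, $s\in[0,1]$, are analytic and uniformly bounded on a fixed Bernstein ellipse around $\mathcal{I}$. Their Chebyshev coefficients are therefore $O(\rho^{-j})$ for some $\rho>1$~\cite[Theorem 8.1]{Tref}. If $k$ is even and $\alpha>0$, the $j$th coefficient is also at most $2\sum_{i\ge j}|a_i|=O(\rho^{-j}(j!)^{-\alpha/2})$. Accordingly, define
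\[
\omega_j=\rho^{-j}(j!)^{-\alpha/2}\ \text{ if $k$ is even},\qquad \omega_j=\rho^{-j}\ \text{ otherwise}.
\]
Let $c_0,\dots,c_p$ be the coefficients of the Chebyshev interpolant of $f_s$ of degree $p$. By aliasing, $c_j$ is a sum of series coefficients with distinct indices at least $j$~\cite[Theorem 4.2]{Tref}. After enlarging $B$, we have for all $s$ and $p$
\begin{equation}\label{eq:cheb}
|c_j|\le B\omega_j,\qquad \Bigl|K_s-\sum_{j=0}^pc_jP_j\Bigr|\le B\rho^{-p},\qquad \|T_j\|_1\le B^j .
\end{equation}
Here $\|\cdot\|_1$ is the sum of the absolute values of the monomial coefficients. The algorithm uses the least $p\ge1$ with $B\rho^{-p}\le\tau/N$, so $p=O(\ell)$.

The HDF separates $P_j$ into harmonics of order at most $j$ and radial factors. We compress $P_j$ as a whole, so the harmonics are never formed.

\subsection{Data-Dependent Compression}
Fix an integer $b\ge1$ with $\rho^{-b}\le1/10$, and a working rank $R\ge D^{2b}$. We use the identity $T_j=2T_bT_{j-b}-T_{j-2b}$. Advancing $b$ degrees at a time lets the decay of $\omega_j$ outweigh the growth of errors. Set $L_j=P_j$ and $Z_j=0$ for $j<2b$. For $2b\le j\le p$, set
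\begin{equation}\label{eq:rec}
\tilde L_j=2P_b\circ L_{j-b}-L_{j-2b},\qquad L_j=[\tilde L_j]_R,\qquad Z_j=\tilde L_j-L_j .
\end{equation}
Finally, let $L=\sum_{j\le p}c_jL_j$. Both $\tilde L_j$ and $Z_j$ have rank at most $(D^b+1)R\le R^2$. All matrices are stored as factors, and a truncation takes two QR factorizations and a small SVD. The total cost is $N\poly(R,\ell)$.

We keep the pieces $Z_j$ because they locate the error. To use them we need two standard consequences of leverage scores. A \emph{$\varphi$-trimming} of a matrix deletes at most a fraction $\varphi$ of its rows and at most a fraction $\varphi$ of its columns.

\begin{lemma}\label{lem:lev}
Let $W_1,\dots,W_n$ be matrices of the same size, each of rank at most $\varrho$.
\begin{enumerate}
\item[(i)] From their SVDs one can compute probability vectors $\mu,\nu$ and a number $\Gamma\le\varrho\sum_j\|W_j\|_F$ such that $\sum_j|W_j(x,y)|\le\Gamma\sqrt{\mu(x)\nu(y)}$.
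\item[(ii)] For $\varphi\in(0,1)$ there is a common $\varphi$-trimming after which $|W_j|\le(n\varrho/\varphi)\rms{W_j}$ for all $j$, the norm being taken before trimming.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_j(x)$ and $v_j(y)$ be the squared row norms of the two orthonormal factors in the compact SVD of $W_j$. Each sums to $\rank W_j$, and $|W_j(x,y)|\le\|W_j\|_F\sqrt{u_j(x)v_j(y)}$.

For (i), set $\Gamma=\sum_j\|W_j\|_F\rank W_j$, $\Gamma\mu=\sum_j\|W_j\|_Fu_j$ and $\Gamma\nu=\sum_j\|W_j\|_Fv_j$, and apply Cauchy--Schwarz. For (ii), if the size is $n_1\times n_2$, delete the rows with $\sum_ju_j(x)>n\varrho/(\varphi n_1)$ and the columns with $\sum_jv_j(y)>n\varrho/(\varphi n_2)$.
\end{proof}

\begin{lemma}\label{lem:cert}
At cost $N\poly(R,\ell)$ one can compute probability vectors $\mu,\nu$ and a number $\Gamma>0$ such that the residual $F=K_s-L$ satisfies
\begin{equation}\label{eq:cert}
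|F(x,y)|\le\Gamma\sqrt{\mu(x)\nu(y)},\qquad \Gamma\le R^2\Bigl(\tau+2B\sum_{j=0}^p\omega_je_R(P_j)\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $E_j=P_j-L_j$, which vanishes for $j<2b$. For $j\ge2b$,
\[
P_j-\tilde L_j=2P_b\circ E_{j-b}-E_{j-2b},\qquad E_j=(P_j-\tilde L_j)+Z_j .
\]
Since $\omega_j\le\rho^{-b}\omega_{j-b}$ and $2\rho^{-b}+\rho^{-2b}\le1/4$, summing over $j\le p$ gives
\[
\sum_{j\ge2b}\omega_j|P_j-\tilde L_j|\le\frac14\sum_j\omega_j|E_j|,
\qquad\text{hence}\qquad
\sum_j\omega_j|E_j|\le\frac43\sum_j\omega_j|Z_j| .
\]
The same argument gives both inequalities with $\|\cdot\|_F$ in place of $|\cdot|$. Moreover $\|Z_j\|_F=e_R(\tilde L_j)\le e_R(P_j)+\|P_j-\tilde L_j\|_F$. Therefore
\[
\sum_j\omega_j\|Z_j\|_F\le\sum_j\omega_je_R(P_j)+\frac13\sum_j\omega_j\|Z_j\|_F,
\]
and the left side is at most $\frac32\sum_j\omega_je_R(P_j)$. By~\eqref{eq:cheb}, $|F|\le\tau/N+\frac43B\sum_j\omega_j|Z_j|$. Apply Lemma~\ref{lem:lev}(i) to the constant matrix $\tau/N$ and the matrices $\frac43B\omega_jZ_j$.
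\end{proof}

\begin{algorithm}[t]
\caption{Compressed Chebyshev Factorization}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: kernel $k$, datasets $\cX,\cY$, inverse lengthscale $s$, tolerance $\tau$, slack $\varepsilon$
\STATE \textbf{Output}: factors $U,V$ with $K_s\approx UV^T$
\STATE compute $p$ and $c_0,\dots,c_p$ \COMMENT{Eq.~\eqref{eq:cheb}}
\FOR{$R=2D^{2b},4D^{2b},8D^{2b},\dots$}
  \STATE compute $L,\Gamma,\mu,\nu$ \COMMENT{Eq.~\eqref{eq:rec}, Lemma~\ref{lem:cert}}
  \IF{$\Gamma\le R^3\tau$}
    \STATE compute $\hat K$ with $\delta=\varepsilon\tau/(12\sqrt R)$ \COMMENT{Lemma~\ref{lem:sample}}
    \FOR{$r=1,\dots,R$}
      \STATE if $[\hat K]_r$ is accepted, \textbf{return} its factors \COMMENT{Lemma~\ref{lem:test}}
    \ENDFOR
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Error}
The bound $\Gamma$ may exceed $\tau$ by a polynomial factor. We remove this loss by applying the sampling technique of~\cite{FKV,DKM} to the residual.

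\begin{lemma}\label{lem:sample}
For $\delta>0$, at cost $N\poly(R,\ell,1+\Gamma/\delta)$ one can compute the SVD of a matrix $\hat K$ such that, with probability at least $1-1/(2R)$,
\[
\|K_s-[\hat K]_r\|_F\le e_r(K_s)+3\sqrt r\,\delta\qquad\text{for all }r .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:cert}, column $y$ of $F$ has squared norm at most $\Gamma^2\nu(y)$, and row $x$ has squared norm at most $\Gamma^2\mu(x)$. Draw $n_1$ independent columns from $\nu$, divide each by $\sqrt{n_1\nu(y)}$, and collect them in $G$. Then $\mathbb{E}\|FF^T-GG^T\|_F^2\le\Gamma^4/n_1$. If $Q$ is an orthonormal basis for the range of $G$, then
\[
\|(I-QQ^T)F\|_2^2=\|(I-QQ^T)(FF^T-GG^T)(I-QQ^T)\|_2\le\|FF^T-GG^T\|_F .
\]
Let $H$ be the average of $Q(x,\cdot)^TF(x,\cdot)/\mu(x)$ over $n_2$ independent rows drawn from $\mu$. Then $\mathbb{E}\|H-Q^TF\|_F^2\le\Gamma^2n_1/n_2$. Put $\hat K=L+QH$. By Markov's inequality, suitable $n_1,n_2=\poly(R,1+\Gamma/\delta)$ give $\|\hat K-K_s\|_2\le\delta$ with the stated probability.

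Now let $A=[\hat K]_r$, $A'=[K_s]_r$, $e=\|K_s-A\|_F$ and $e'=e_r(K_s)$. Expanding $\|\hat K-A\|_F^2\le\|\hat K-A'\|_F^2$ and using $\rank(A-A')\le2r$ gives
\[
e^2-e'^2\le2\langle\hat K-K_s,A-A'\rangle\le2\delta\sqrt{2r}\,(e+e').
\]
Hence $e\le e'+3\sqrt r\,\delta$.
\end{proof}

\begin{lemma}\label{lem:test}
Suppose $\Gamma\le R^3\tau$. Let $A$ be a factored matrix of rank at most $R$, and $e=\|K_s-A\|_F$. There is a test of cost $N\poly(R,\ell,1/\varepsilon)$ that, with probability at least $1-1/(2R^2)$, accepts if $e\le(1+\varepsilon/4)\tau$ and rejects if $e>(1+\varepsilon)\tau$.
\end{lemma}
\begin{proof}
We have $e^2=\|L-A\|_F^2+\langle F,W\rangle$ with $W=2(K_s-A)-F$. Compute the first term from the factors. Estimate the second by averaging $F(x,y)W(x,y)/(\mu(x)\nu(y))$ over samples from $\mu\times\nu$. One sample has second moment at most
\[
\Gamma^2\|W\|_F^2\le\Gamma^2(2e+\Gamma)^2\le4R^{12}\tau^2(e+\tau)^2 .
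\]
By Chebyshev's inequality, $\poly(R,1/\varepsilon)$ samples estimate $e^2$ to within $\varepsilon\tau(e+\tau)/20$ with the stated probability. Accept when the estimate is at most $(1+\varepsilon)\tau^2$. If $e\le(1+\varepsilon/4)\tau$, the estimate is at most $(1+0.7\varepsilon)\tau^2$. If $e>(1+\varepsilon)\tau$, it is at least $(1-\varepsilon/10)e^2>(1+\varepsilon)\tau^2$.
\end{proof}

The round with working rank $R$ fails with probability at most $1/R$, and these probabilities sum to at most $D^{-2b}\le1/16$. Suppose no round fails. Then any returned matrix satisfies~\eqref{eq:goal}. If the inner loop reaches $r=r_s$, the candidate has error at most $(1+\varepsilon/4)\tau$ and is accepted. Thus the returned rank is at most $r_s$, and the algorithm stops no later than the first round with $R\ge r_s$ and $\Gamma\le R^3\tau$. Such a round exists by~\eqref{eq:cert}, since $e_R(P_j)=0$ for $R\ge N$. This proves the first assertion of Theorem~\ref{thm:main}.

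\subsection{Complexity}
By~\eqref{eq:cert}, the cost is governed by the numerical ranks of the individual terms $\omega_jP_j$. The following inverse theorem bounds them by the numerical rank of the kernel matrix.

\begin{theorem}\label{thm:inverse}
Let $k$ be regular, $\tau>0$ and $r\ge1$. In each of the following cases there is an integer $R_*$ of the stated size such that
\begin{equation}\label{eq:inverse}
\omega_j\,e_{R_*}(P_j)\le R_*\tau\qquad\text{for all }j\ge0 .
\end{equation}
\begin{enumerate}
\item[(a)] Let $q\in(0,1/2]$. If $e_r(K_s)\le\tau$ on a set of $s\in[0,1]$ of measure at least $q$, then
\[
R_*\le(Dr\ell)^{C\lambda\log(1/q)}.
\]
\item[(b)] If $k(z)=e^{-\gamma z^2}$ and $e_r(K_1)\le\tau$, then for every integer $1\le J\le\sqrt\ell$,
\[
R_*\le(r\ell)^{CJ}D^{C\ell/(J\log\ell)}.
\]
\end{enumerate}
\end{theorem}

The proof has three steps. Analytic continuation in $s$ first recovers low-rank approximations to some of the powers $M^{\circ j}$, but keeps only a fraction of the digits of accuracy. Next, the defects of these approximations in the relation $M^{\circ j}=M\circ M^{\circ(j-1)}$ have low rank themselves. They are therefore small entrywise outside a few rows and columns, and a short Neumann series restores both the lost digits and the missing powers. Finally, we repeat the argument on the deleted rows and columns.

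Given~\eqref{eq:inverse}, Lemma~\ref{lem:cert} yields $\Gamma\le R^3\tau$ as soon as $R\ge3B(p+1)R_*$. Algorithm~\ref{alg} therefore costs
\begin{equation}\label{eq:cost}
N\poly(D,\ell,r_s,R_*,1/\varepsilon).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r$ be the least integer for which $\{s:r_s\le r\}$ has measure at least $q$. The set $\{s:r_s<r\}$ has measure less than $q$. Outside it we have $r\le r_s$, so Theorem~\ref{thm:inverse}(a) and~\eqref{eq:cost} give the cost bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Replace the data by $s\cX,s\cY$ and run the algorithm with inverse lengthscale $1$. This leaves the kernel matrix unchanged. Let $r\le N$ be its optimal rank and take $\ell=(a+3)\log N$. Then $1\le\log(r\ell)\le\ell$ and $\log D=O_a(\log\ell)$. Theorem~\ref{thm:inverse}(b) with $J=\lfloor\sqrt{\ell/\log(r\ell)}\rfloor$ gives
\[
\log R_*=O_a\bigl(J\log(r\ell)+\ell/J\bigr)=O_a\bigl(\sqrt{\ell\log(r\ell)}\bigr).
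\]
The same bound holds for $\log(Dr\ell)$, so~\eqref{eq:cost} completes the proof.
\end{proof}

If the rank is prescribed in place of the tolerance, we obtain a relative error guarantee.

\begin{corollary}
Let $k$ be regular. Given $r\ge1$, $\eta>0$, $\varepsilon\in(0,1)$ and $q\in(0,1/2]$, put $\ell=\max\{3,\log(N/\eta)\}$. For all $s$ outside a set of measure at most $q$, with probability at least $0.9$, one can compute at cost $N(Dr\ell)^{C\lambda\log(1/q)}\varepsilon^{-C}$ a factored matrix $A$ of rank at most $r$ with
\[
\|K_s-A\|_F\le(1+\varepsilon)e_r(K_s)+\eta .
\]
\end{corollary}
\begin{proof}
Let $\tau$ be the least number $\ge\eta$ for which $\{s:e_r(K_s)\le\tau\}$ has measure at least $q$. Outside a set of measure at most $q$ we have $\tau\le e_r(K_s)+\eta$. Run~\eqref{eq:rec} once, with $p$ chosen for tolerance $\eta$ and with $R\ge D^{2b}$ given by the bound in Theorem~\ref{thm:inverse}(a). This does not require knowing $\tau$, and it gives $\Gamma\le3B(p+1)R^3\tau$. Lemma~\ref{lem:sample} with $\delta=\varepsilon\Gamma/(9B(p+1)R^3\sqrt r)$ then gives error at most $e_r(K_s)+\varepsilon\tau$.
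\end{proof}

\subsection{Limitations}
Two restrictions in Theorem~\ref{thm:main} cannot be dropped, assuming the Strong Exponential Time Hypothesis (SETH) for randomized algorithms in our model of computation.

\begin{theorem}\label{thm:hard}
Assume SETH, and let $\varepsilon=1/2$.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$ there is a regular even kernel for which no algorithm achieves the rank and error guarantees of Theorem~\ref{thm:main} at $s=1$ with cost $N^{2-\delta}\poly(D,r_1,\ell)$.
\item[(b)] Let $k$ be continuous, nonzero on $[0,1/2)$ and zero on $[1/2,1]$. No algorithm satisfies the conclusion of Theorem~\ref{thm:main} for $k$, even if $k$ is infinitely differentiable.
\end{enumerate}
\end{theorem}

Other limitations may be artifacts of the method. The exponents are large and depend on $k$, hence on the ratio of the diameter to the shortest lengthscale considered. We do not analyze rounding errors or report an implementation. For Mat\'ern kernels the cost per point is quasi-polynomial and the sets must be separated. The case $\cX=\cY$ is covered by~\cite{MW}, but distinct sets that touch are covered by neither result.

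\section{Conclusion}
For regular even kernels, compressing every term of the Chebyshev expansion and sampling the residual attains the rank of the SVD at nearly linear cost, on any dataset of bounded diameter and at most lengthscales. This gives a form of the harmonic compression sought in~\cite{RD}, with a guarantee that holds for indefinite kernels and off-diagonal blocks. The underlying reason is that numerical low rank which persists over a range of lengthscales is always visible in the individual terms of the expansion.

Two questions remain. One is whether the Gaussian kernel admits polynomial cost per point at every lengthscale. The other is whether the exponent in Theorem~\ref{thm:inverse} can be made small enough to predict the ranks seen in practice.

\appendix
\section{Derivation of the Inverse Theorem}\label{app:inverse}
A \emph{block} is a nonempty submatrix, and we keep the symbols $M,K_s,P_j$ for their restrictions to it. The \emph{level} of an $n_1\times n_2$ block is
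\[
\theta=\tau/\sqrt{n_1n_2}\ \ge\ e^{-\ell}.
\]
If $e_r(K_s)\le\tau$, then on a block of level $\theta$ the matrix $K_s$ has an approximation of rank at most $r$ with rms error at most $\theta$.

\subsection{From Lengthscales to Powers}
Fix an open ellipse $\Omega$ with foci $0$ and $1$ such that $k$ is analytic on its closure, and a closed disc $\{|w|\le\rho_0\}\subset\Omega$. The next lemma is a classical propagation of smallness estimate. We prove it to record the dependence on $q$.

\begin{lemma}\label{lem:prop}
Let $\psi$ be analytic on $\Omega$ with $|\psi|\le1$. Suppose $|\psi|\le\eta\le1$ on a set $S\subset[0,1]$ of measure at least $q$, where $q\in(0,1/2]$. Then $|\psi(w)|\le\eta^{1/(C\log(1/q))}$ for $|w|\le\rho_0$.
\end{lemma}
\begin{proof}
Map $\Omega$ conformally onto the unit disc, sending reals to reals. The derivative of the map is bounded below on $[0,1]$. We may thus assume that $\Omega$ is the unit disc, that $S$ is real with $|S|\ge q/C$, and that $S$ and $w$ lie in a fixed disc of radius $\sigma<1$ about $0$. We may also assume $\psi\not\equiv0$. Factoring out the Blaschke product of the zeros $\xi_i$ gives
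\[
-\log|\psi|=u+\sum_i\mathcal{G}(\cdot,\xi_i),\qquad \mathcal{G}(z,\xi)=\log\Bigl|\frac{1-\bar\xi z}{z-\xi}\Bigr|,
\]
where $u\ge0$ is harmonic.

We claim that the mean of each summand over $S$ is at most $C\log(1/q)$ times its value at $w$. For $u$, and for zeros with $|\xi|\ge(1+\sigma)/2$, this follows from Harnack's inequality in the disc of radius $(1+\sigma)/2$. For the other zeros, $\mathcal{G}(w,\xi)$ is bounded below by a positive constant, while $\mathcal{G}(s,\xi)\le\log(2/|s-\operatorname{Re}\xi|)$ has mean at most $1+\log(4/|S|)$ over $S$. Summing gives $\log(1/\eta)\le C\log(1/q)\log(1/|\psi(w)|)$.
\end{proof}

\begin{lemma}\label{lem:seed}
Assume the hypothesis of Theorem~\ref{thm:inverse}(a). Put $\bar r=C\ell r$ and $c=1/(C\log(1/q))\le1$, with $C$ sufficiently large. On every block of level $\theta\le1$ there is an orthogonal projector $\Pi$ such that
\begin{equation}\label{eq:seed}
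\rank\Pi\le\bar r,\qquad |a_j|\,\rms{(I-\Pi)M^{\circ j}}\le B_1^{j+1}\theta^c\quad(j\ge0),
\end{equation}
where $B_1\ge B$ depends only on $k$ and $z_0$.
\end{lemma}
\begin{proof}
Let $S$ be the compact set of $s\in[0,1]$ for which the full matrix satisfies $e_r(K_s)\le\tau$. From now on we work on the block. By~\eqref{eq:cheb}, for some $p'=O(1+\log(1/\theta))$ the interpolant $\tilde K_s$ of degree $p'$ is within $\theta$ of $K_s$ entrywise.

The matrices $\tilde K_s$, $s\in S$, form a compact set whose span has dimension at most $p'+1$. Among them choose a basis $\{\tilde K_{s_i}\}$ of that span with maximal volume. By Cramer's rule, every $\tilde K_s$ with $s\in S$ has coefficients of modulus at most $1$ in this basis. Let $\Pi$ project onto the sum of the column spaces of the matrices $[K_{s_i}]_r$. Then $\rank\Pi\le(p'+1)r\le\bar r$ and $\rms{(I-\Pi)\tilde K_{s_i}}\le2\theta$. Hence
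\[
\rms{(I-\Pi)K_s}\le(2p'+3)\theta\le C\theta^{1/2}\qquad(s\in S).
\]

The function $s\mapsto(I-\Pi)K_s$ is analytic on $\Omega$, with rms norm at most $\sup_\Omega|k|$. Apply Lemma~\ref{lem:prop} to each linear functional of norm one of this function, divided by a constant. This gives $\rms{(I-\Pi)K_w}\le C\theta^c$ for $|w|\le\rho_0$. The coefficient of $w^{2j}$ in $(I-\Pi)K_w$ is $a_j(I-\Pi)M^{\circ j}$. By Cauchy's estimate its rms norm is at most $C\rho_0^{-2j}\theta^c$.
\end{proof}

\subsection{Amplifying the Accuracy}
Continuation has weakened the error from $\theta$ to $\theta^c$. The next lemma recovers the loss at a polynomial cost in rank.

\begin{lemma}\label{lem:amp}
Let $G_0$ be the matrix of ones. Suppose $\rank G_j\le\varrho$ and $\rms{M^{\circ j}-G_j}\le\delta$ for $0\le j<n$. Let $\varphi\in(0,1)$ and assume $\zeta:=2n^2D\varrho\,\delta/\varphi\le1$. After a $\varphi$-trimming the following holds. For all integers $h>m\ge1$ and every polynomial $\pi$ of degree at most $mn$, there is a matrix $A$ with
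\[
\rank A\le(nD\varrho)^h,\qquad |\pi(M)-A|\le\|\pi\|_1\,3^h\zeta^{h-m}.
\]
\end{lemma}
\begin{proof}
For $1\le j<n$ let $\Delta_j=M\circ G_{j-1}-G_j$. These matrices have rank at most $D\varrho$ and rms norm at most $2\delta$. By Lemma~\ref{lem:lev}(ii), after a $\varphi$-trimming we have $\sum_{j<n}|\Delta_j|\le\zeta$. Put $\Delta_n=M\circ G_{n-1}$. The telescoping identity
\[
M^{\circ(n-1)}-G_{n-1}=\sum_{j=1}^{n-1}M^{\circ(n-1-j)}\circ\Delta_j
\]
shows that $|\Delta_n|\le1+\zeta\le2$.

Consider formal power series in $w$ whose matrix coefficients are multiplied entrywise. With $G(w)=\sum_{j<n}G_jw^j$ and $\Delta(w)=\sum_{j=1}^n\Delta_jw^j$ we have $(1-wM)G(w)=1-\Delta(w)$. Consequently
\begin{equation}\label{eq:neumann}
\sum_{j\ge0}M^{\circ j}w^j=G(w)\sum_{i<h}\Delta(w)^i+\frac{\Delta(w)^h}{1-wM}.
\end{equation}
Let $A_j$ be the coefficient of $w^j$ in the first term on the right. A term of $\Delta(w)^h$ of degree at most $mn$ contains the factor $\Delta_nw^n$ at most $m$ times. Since $|M|\le1$, for $j\le mn$ we get
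\[
|M^{\circ j}-A_j|\le\sum_{i\le m}\binom hi2^i\zeta^{h-i}\le3^h\zeta^{h-m}.
\]

Let $\mathcal{V}$ be the sum of the column spaces of $G_j$ and $M\circ G_j$ for $j<n$. It has dimension at most $nD\varrho$, and it contains the vector of ones and the columns of every $\Delta_j$. By~\eqref{eq:neumann}, every column of every $A_j$ lies in the span of the $h$-fold entrywise products of vectors in $\mathcal{V}$. That span has dimension at most $(nD\varrho)^h$. For $\pi(t)=\sum_j\pi_jt^j$, take $A=\sum_j\pi_jA_j$.
\end{proof}

\begin{lemma}\label{lem:block}
Suppose that~\eqref{eq:seed} holds on a block for some $\bar r\ge1$, $c\in(0,1]$ and $\theta$, where $\theta$ need not be the level. Suppose also that $e^{-\ell}\le\theta\le(D\bar r\ell)^{-C/c}$ with $C$ sufficiently large. Then, after a $\theta^{c/8}$-trimming, each $\omega_jP_j$ is within $\theta$ entrywise of a matrix of rank at most $(D\bar r\ell)^{O(\lambda/c)}$.
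\end{lemma}
\begin{proof}
For $j<g$ let $G_j=M^{\circ j}$. For $j\ge g$, use~\eqref{eq:regular} to choose $i\in(j-g,j]$ with $|a_i|\ge B^{-j-1}(j!)^{-\alpha}$, and let $G_j=M^{\circ(j-i)}\circ(\Pi M^{\circ i})$. In both cases
\[
\rank G_j\le\varrho:=D^g\bar r,\qquad \rms{M^{\circ j}-G_j}\le B_1^{2j+2}(j!)^\alpha\theta^c .
\]
Let $n$ be the least nonnegative integer with $B_1^{2n+2}(n!)^\alpha>\theta^{-c/2}$. The bounds on $\theta$ give $1\le n\le\ell$. Apply Lemma~\ref{lem:amp} with $\delta=\theta^{c/2}$ and $\varphi=\theta^{c/8}$. The upper bound on $\theta$ gives $\zeta\le\theta^{c/4}$ and $3\le\theta^{-c/16}$.

We next bound the degrees that matter. By the choice of $n$,
\[
\tfrac c2\log(1/\theta)<4n\log B_1+\alpha\log n!\,.
\]
If $k$ is even, then $\log(1/\omega_{mn})\ge m(n\log\rho+\frac\alpha2\log n!)$, because $(mn)!\ge(n!)^m$. Otherwise $\log(1/\omega_{mn})=mn\log\rho$, and we use $\log n!\le n\log\ell$. In either case $\omega_{mn}\le\theta$ for some positive integer $m=O(\lambda/c)$.

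If $\omega_j\le\theta$, the zero matrix approximates $\omega_jP_j$ well enough. If $\omega_j>\theta$, then $j<mn$ and $\rho^j<1/\theta$. Hence $\|\omega_jT_j\|_1\le B^j\le\theta^{-C_1}$ with $C_1=\log B/\log\rho$. Take $h=2m+\lceil16(C_1+1)/c\rceil$, so that $h-m\ge h/2$. The error in Lemma~\ref{lem:amp} is at most
\[
\theta^{-C_1}\,\theta^{-ch/16}\,\theta^{ch/8}\le\theta ,
\]
and the rank is at most $(\ell D^{g+1}\bar r)^h$ with $h=O(\lambda/c)$.
\end{proof}

\subsection{Covering the Matrix by Blocks}
It remains to handle the trimmed rows and columns. They form so small a fraction of each block that a recursion needs only polylogarithmically many blocks.

\begin{lemma}\label{lem:glue}
Let $P$ be a matrix on $\cX\times\cY$ with $|P|\le1$, and let $\kappa\in(0,1]$ and $\theta_0\le1/e$. Suppose that on every block of level $\theta\le\theta_0$, after a $\theta^\kappa$-trimming, $P$ is within $\theta$ entrywise of a matrix of rank at most $R_0$. Then
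\[
e_{nR_0}(P)\le n\tau/\theta_0,\qquad n=\lfloor4\ell^{2/\kappa}\rfloor .
\]
\end{lemma}
\begin{proof}
Build a binary tree of blocks whose root is the whole matrix. A block of level $\theta>\theta_0$ is a leaf, and we approximate $P$ on it by zero. The Frobenius error is at most $\tau/\theta<\tau/\theta_0$.

On a block of level $\theta\le\theta_0$, use the given approximation on the part that survives the trimming. The Frobenius error there is at most $\tau$. The block has two children, of which we discard any that is empty: the deleted rows with all of its columns, and the surviving rows with the deleted columns.

A child has at most $\theta^\kappa$ times as many entries as its parent, so its level is at least $\theta^{1-\kappa/2}$. A block at depth $t$ that has children therefore satisfies $1\le\log(1/\theta)\le e^{-\kappa t/2}\ell$, which gives $t\le(2/\kappa)\log\ell$. Thus the tree has at most $n$ nodes. The regions on which we approximated partition the matrix. Extend each approximation by zero and add them.
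\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}(a)]
Take $\bar r$ and $c$ from Lemma~\ref{lem:seed}. By Lemmas~\ref{lem:seed} and~\ref{lem:block}, the matrix $P=\omega_jP_j$ satisfies the hypothesis of Lemma~\ref{lem:glue} with
\[
\kappa=c/8,\qquad\theta_0=(D\bar r\ell)^{-C/c},\qquad R_0=(D\bar r\ell)^{O(\lambda/c)}.
\]
Both $nR_0$ and $n/\theta_0$ are at most $(Dr\ell)^{C\lambda\log(1/q)}$, independently of $j$.
\end{proof}

\section{The Gaussian Kernel at a Single Lengthscale}\label{app:gauss}
Let $k(z)=e^{-\gamma z^2}$ and $K=K_1=e^{-\gamma M}$, so that $a_j=(-\gamma)^j/j!$. Here one lengthscale supplies information about others. Entrywise powers of $K$ give the values of $w\mapsto e^{-\gamma wM}$ at the nonnegative integers, and multiplying by powers of $M$ gives its derivatives there. Hermite interpolation then replaces Lemma~\ref{lem:seed}.

\begin{lemma}\label{lem:gseed}
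Suppose $e_r(K)\le\tau$, and let $J\ge1$ be an integer. Consider a block of level $\theta\le(r+1)^{-CJ}$ with $C$ sufficiently large. Let $n$ be the least positive integer with $n^{Jn}\ge1/\theta$. After a $\theta^{1/(4J)}$-trimming, \eqref{eq:seed} holds with this $\theta$, with $c=1/4$ and with $\bar r=D^n(r+1)^J$.
\end{lemma}
\begin{proof}
On the block, $A=[K]_r$ satisfies $\rms{A}\le1$ and $\rms{K-A}\le\theta$. Let $\varphi=\theta^{1/(4J)}\le1/2$. By Lemma~\ref{lem:lev}(ii), after a $\varphi$-trimming we have $|A|\le r/\varphi$. At least a quarter of the entries survive, so now $\rms{K-A}\le2\theta$. For $0\le j<J$ it follows that
\[
\rms{K^{\circ j}-A^{\circ j}}\le2J(r/\varphi)^J\theta=2Jr^J\theta^{3/4}\le\theta^{1/2}.
\]

Let $\Pi$ project onto the sum of the column spaces of $M^{\circ i}\circ A^{\circ j}$ for $i<n$ and $j<J$. Its rank is at most $\bar r$. Let $\psi(w)$ be any linear functional of $(I-\Pi)e^{-\gamma wM}$ that has norm one with respect to $\rms{\cdot}$. Then $\psi$ is entire, and
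\[
|\psi(w)|\le e^{\gamma|w|},\qquad |\psi^{(i)}(j)|\le\gamma^i\theta^{1/2}\quad(0\le i<n,\ 0\le j<J).
\]
Since $n^n\ge2^C$, we may assume that $n$ exceeds any fixed constant. By minimality $(n-1)^{J(n-1)}<1/\theta$, and hence
\begin{equation}\label{eq:nlarge}
(12e^\gamma)^{Jn}\le\theta^{-1/8}.
\end{equation}

Put $W(\xi)=\prod_{j=0}^{J-1}(\xi-j)^n$, and let $\psi_j$ be the Taylor polynomial of $\psi$ of degree $n-1$ at $j$. For $|w|=1/2$ the residue theorem gives
\[
\psi(w)=\frac1{2\pi \mathrm{i}}\oint_{|\xi|=Jn}\frac{W(w)\,\psi(\xi)}{W(\xi)(\xi-w)}\,d\xi
-\sum_{j=0}^{J-1}\frac1{2\pi \mathrm{i}}\oint_{|\xi-j|=1/4}\frac{W(w)\,\psi_j(\xi)}{W(\xi)(\xi-w)}\,d\xi .
\]
We have $|W(w)|\le(J!)^n$. On the large circle, $|W(\xi)|\ge(Jn/2)^{Jn}$. On the $j$th small circle, $|\xi-w|\ge1/4$, $|\psi_j(\xi)|\le e^\gamma\theta^{1/2}$, and
\[
|W(\xi)|^{1/n}\ge\tfrac14\bigl(\tfrac34\bigr)^{J-1}j!\,(J-1-j)!\ge\tfrac14\bigl(\tfrac38\bigr)^{J-1}(J-1)!\ge6^{-J}J!\,.
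\]
Using $n^{-Jn}\le\theta$ and~\eqref{eq:nlarge}, we obtain
\[
|\psi(w)|\le2(2e^\gamma/n)^{Jn}+Je^\gamma6^{Jn}\theta^{1/2}\le\theta^{-1/8}\bigl(\theta+\theta^{1/2}\bigr)\le\theta^{1/4}.
\]
The coefficient of $w^j$ in $(I-\Pi)e^{-\gamma wM}$ is $a_j(I-\Pi)M^{\circ j}$. By Cauchy's estimate its rms norm is at most $2^j\theta^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}(b)]
Let $\bar n=\lceil4\ell/(J\log\ell)\rceil$. Since $J\le\sqrt\ell$, we have $\bar n=O(\ell/(J\log\ell))$ and $\bar n\ge\ell^{1/4}$, so $J\bar n\log\bar n\ge\ell$. Thus the integer $n$ of Lemma~\ref{lem:gseed} is at most $\bar n$ on every block.

Put $\bar r=D^{\bar n}(r+1)^J$ and $\theta_0=(D\bar r\ell)^{-C}$. On a block of level $\theta\le\theta_0$, apply Lemma~\ref{lem:gseed}, and then Lemma~\ref{lem:block} with $c=1/4$. The two trimmings together delete a fraction at most
\[
\theta^{1/(4J)}+\theta^{1/32}\le2\theta^{1/(32J)}\le\theta^{1/(64J)}
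\]
of the rows and of the columns, because $\theta\le2^{-64J}$. Lemma~\ref{lem:glue} now applies to $\omega_jP_j$ with $\kappa=1/(64J)$ and $R_0=(D\bar r\ell)^{O(1)}$. It gives~\eqref{eq:inverse} with
\[
R_*\le4\ell^{128J}(D\bar r\ell)^{O(1)}\le(r\ell)^{CJ}D^{C\ell/(J\log\ell)}.\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{app:hard}
We use the following result of Rubinstein~\cite[Theorem 4.1]{Rub}. Under SETH, for every $\delta'>0$ there is $\varepsilon_0>0$ such that approximating the bichromatic closest pair within a factor $1+\varepsilon_0$ in Hamming distance requires time $\Omega(N^{2-\delta'})$, for two sets of $N$ vectors in $\{0,1\}^m$ with $m=O(\log N)$. The reduction is deterministic, so the statement holds for randomized algorithms under randomized SETH. The idea of hiding a sparse matrix in the absolute value of a low-rank matrix comes from~\cite{SSWZ}. Here we realize it with a fixed analytic kernel on Euclidean data.

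\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In part (b), put $\delta=1/2$. Apply Rubinstein's theorem with $\delta'=\delta/4$. We may assume $\varepsilon_0\le1$ and, by padding, $m=\Theta(\log N)$. Write $\operatorname{dist}$ for Hamming distance. It suffices to solve the following problem for each integer $t\in[0,m]$: if some \emph{target} pair has distance at most $t$, find a \emph{near} pair, meaning one with distance at most $(1+\varepsilon_0)t$. Candidates can be checked directly, so constant success probability is enough.

\emph{Isolating the target.} There is a constant $c_0>0$ such that for $t\le c_0m$ a Hamming ball of radius $t$ has at most $\sqrt N$ points. Enumeration then takes time $N^{3/2+o(1)}$, so assume $t>c_0m$. If there are at least $\sqrt N$ near pairs, sampling $O(N^{3/2})$ pairs finds one. Otherwise split each set at random into $\lceil10\sqrt N\rceil$ groups of nearly equal size. With probability at least $0.9$, the pair of groups containing the target contains no other near pair.

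We run the assumed algorithm on every pair of groups, and stop any run that exceeds the time needed for the isolated pair. It remains to show that the isolated pair yields a valid input from which the target can be recovered.

\emph{Encoding by unit vectors.} For bit strings $i,j$ in the two groups, let
\[
A(i,j)=\frac{\operatorname{dist}(i,j)-(1+\varepsilon_0/2)t}{2m},\qquad\beta=\varepsilon_0c_0/4 .
\]
Then $A\le-\beta$ at the target and $A\ge\beta$ elsewhere. If $i',j'\in\{\pm1\}^m$ are the corresponding sign vectors, then $\operatorname{dist}(i,j)=(m-i'^Tj')/2$. Thus $A(i,j)$ is a constant of modulus at most $1/2$ plus an inner product of two vectors of squared norm $1/4$. One more coordinate accounts for the constant, and two more fix the lengths. We obtain unit vectors $u_i,v_j\in\mathbb{R}^{m+3}$ with $A(i,j)=u_i^Tv_j$.

\emph{Part (a).} The kernel $k(z)=\sqrt{1-(1-\beta^2)z^2}$ is regular and even, with $\alpha=0$. Put
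\[
x_i=\frac{u_i\otimes u_i}{\sqrt{2(1-\beta^2)}},\qquad y_j=\frac{v_j\otimes v_j}{\sqrt{2(1-\beta^2)}} .
\]
Then $\|x_i-y_j\|^2=(1-A(i,j)^2)/(1-\beta^2)\le1$ and $K_1=|A|$. The matrix $K_1-A$ has exactly one nonzero entry, which lies at the target and is at least $2\beta$. Hence $r_1\le m+4$. Take $\tau=\beta/10$. By~\eqref{eq:goal}, the row of $UV^T-A$ with the largest norm is the row of the target. We compute the row norms from the factors and scan that row.

\emph{Part (b).} Put $x_i=u_i/2$ and $y_j=-v_j/2$, so that $\|x_i-y_j\|^2=(1+A(i,j))/2\le1$. Draw $s$ uniformly from the interval where $1/(2+2\beta)\le s^2\le1/2$, and let $q$ be one tenth of its length. With probability at least $0.9$, $s$ is not exceptional for the isolated pair. The matrix $K_s$ vanishes except at the target, where its modulus is at least the positive constant $\min\{|k(z)|:z^2\le(1-\beta)/4\}$. Hence $r_s=1$. With $\tau$ equal to one tenth of that constant, the largest row of $UV^T$ again identifies the target.

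\emph{Running time.} In both parts $D$, $r_s$ and $\ell$ are polylogarithmic in $N$. There are $O(N)$ pairs of groups, each of size $O(\sqrt N)$. The total time over all $t$ is therefore at most $N\cdot(\sqrt N)^{2-\delta}N^{o(1)}=N^{2-\delta/2+o(1)}$. This contradicts the lower bound $\Omega(N^{2-\delta/4})$.
\end{proof}

\end{document}
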